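# Best Sequence versus Any Sequence: The Complexity of Ordering Instances for Offline Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the best-sequence model of Ben-David, Kushilevitz and Mansour, a learner fixes the order of $n$ given instances and then predicts their labels one by one. A good order can reduce the number of mistakes by a factor of $\log n$. We ask how much of this saving can be obtained in polynomial time.

For a concept class $\mathcal C$ given by its table, we show that it is NP-hard to tell whether some order allows 2 mistakes or every order forces $(1-\varepsilon)\log|\mathcal C|$ mistakes. The latter is almost what the Halving algorithm guarantees against an adversarial order. More generally, fix $k>r\ge1$, suppose that some order allows $k$ mistakes, and let the learner choose an order $r$ times. A polynomial-time learner can guarantee $(k-r)\log n+O(1)$ mistakes, and the coefficient $k-r$ is optimal unless P = NP. For randomized learners the optimal coefficient is $(k-r)/2$, unless NP $\subseteq$ BPP.

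The difficulty persists for the class of all halfspaces through the origin in a certain fixed dimension. There, the best order of a given point set is NP-hard to approximate within any constant factor. It cannot be efficiently approximated within $(\log n)^{1-\varepsilon}$ unless NP has quasi-polynomial algorithms.

**Keywords:** Off-Line Learning, Mistake-Bound, Curriculum, Hardness of Approximation

## 1. Introduction

In the mistake-bound model (Littlestone, 1988), a learner is charged for each wrong prediction that it makes on a sequence of instances. The charge depends on the order of the instances. Ben-David, Kushilevitz and Mansour (1997), henceforth BKM, compared four ways of determining the order of a set $S$ of $n$ instances. In the *on-line* and *worst sequence* models an adversary chooses it. The other two models leave the choice to the learner:

- In the *best sequence* model, the learner commits to an order before it sees any label.
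- In the *self-directed* model (Goldman & Sloan, 1994), it picks each instance after seeing the earlier labels.

For a class $\mathcal C$ of functions on $S$, BKM showed that the optimal mistake bounds satisfy

$$M_{\rm sd}\le M_{\rm best}\le M_{\rm worst}\le M_{\text{on-line}}\le\log|\mathcal C|\le M_{\rm sd}\log(n+1).\tag{1}$$

Thresholds on a line show what is at stake. The sorted order costs one mistake, while a bad order costs about $\log n$. Choosing a helpful order in advance is now known as designing a curriculum (Bengio et al., 2009).

Once the order is fixed, an optimal learner is easily computed from the table of $\mathcal C$. The question is therefore whether a good order can be found. We obtain the following answers, where $k>r\ge1$ and $\varepsilon>0$ are constants.

- It is NP-hard to distinguish $M_{\rm best}\le2$ from $M_{\rm best}\ge(1-\varepsilon)\log|\mathcal C|$. It is also NP-hard to approximate $M_{\rm best}$ within $(1-\varepsilon)\log n$. By (1), an arbitrary order already achieves the ratio $\log(n+1)$.
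- Suppose that $M_{\rm best}\le k$ and that the learner may choose an order $r$ times. Unless P = NP, the best polynomial-time guarantee is $(k-r)\log n$, up to lower-order terms. Randomization halves this and does no more, unless NP $\subseteq$ BPP. The matching algorithm uses only the weaker promise $M_{\rm sd}\le k$.
- For all halfspaces through the origin in a certain fixed dimension, it is NP-hard to approximate $M_{\rm best}$ within any constant. Unless NP has quasi-polynomial algorithms, one cannot efficiently distinguish $M_{\rm best}=O(1)$ from $M_{\rm best}\ge(\log n)^{1-\varepsilon}$.

Later work on these models has mostly concerned the numbers of mistakes. Chase, Hanneke, Moran and Shafer (2025) proved that the largest gap between $M_{\rm worst}$ and $M_{\text{on-line}}$ is quadratic. Devulapalli and Hanneke (2024) gave a dimension that characterizes self-directed learning. Diakonikolas et al. (2023) studied self-directed learning of halfspaces.

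The closest computational results concern $M_{\text{on-line}}$ (Frances & Litman, 1998, Manurangsi & Rubinstein, 2017). Under the Gap Exponential Time Hypothesis it has no efficient sublogarithmic approximation (Manurangsi, 2023). However, $M_{\text{on-line}}$ and $M_{\rm sd}$ are computable in quasi-polynomial time, so neither is expected to be NP-hard. Han et al. (2026) prove NP-hardness of lesson sequencing in a different cost model. We know of no earlier hardness result for $M_{\rm best}$.

The idea of our reduction is as follows. A concept consists of a short *key* and a long string $z$. Each key has its own groups of elements, and any one of these groups reveals $z$ at the price of one mistake. For other keys, the same group may instead read a single bit of $z$. A fixed order must serve all keys. If the groups that precede a key's own group all read the same bit, little harm is done. If they read different bits, then $z$ is revealed bit by bit, and each bit costs a mistake. Choosing groups that agree in this way is a Label Cover problem.

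Section 2 defines the model, and Section 3 collects the facts about Label Cover that we use. Section 4 proves the tight bounds for general classes, and Section 5 treats halfspaces.

## 2. The Model

### 2.1. Basic Definitions

Let $S$ be a set of $n$ elements and let $\mathcal C\subseteq\{0,1\}^S$. Except in Section 5, the input to an algorithm is the $|\mathcal C|\times n$ table of $\mathcal C$. Logarithms are to base 2.

A target $c\in\mathcal C$ is fixed. In each trial the learner predicts the label of a new element $x\in S$ and is then told $c(x)$. For an ordering $\sigma$ of $S$ that is known to the learner, $M(\sigma,\mathcal C)$ is the smallest number of mistakes that a deterministic learner can guarantee. We write $M_{\rm best}(S,\mathcal C)=\min_\sigma M(\sigma,\mathcal C)$.

An *$r$-round learner* begins by choosing an ordering of $S$. After any trial it may start a new round by reordering the remaining elements, and it uses at most $r$ rounds in all. Let $M_r(S,\mathcal C)$ be the optimal mistake bound of a deterministic $r$-round learner. Thus $M_1=M_{\rm best}$ and $M_n=M_{\rm sd}$.

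A randomized learner may randomize both its orderings and its predictions. Let $R_r(S,\mathcal C)$ be the optimal expected number of mistakes of a randomized $r$-round learner on the worst target. The target does not depend on the learner's coins.

### 2.2. Relations to Trees and to Equivalence Queries

The *rank* of a binary tree is 0 at a leaf. At an internal node it is the largest rank of a child, plus one if there are two children of equal rank. We use three facts from BKM.

- $M(\sigma,\mathcal C)$ is the rank of the tree whose branches are the label sequences of the concepts along $\sigma$. In particular, it is computable in polynomial time.
- $M_{\rm sd}(S,\mathcal C)$ is the smallest rank of a decision tree that identifies the target by querying elements of $S$.
- If $M_{\rm sd}(S,\mathcal C)\le j$, then $|\mathcal C|\le\sum_{i\le j}\binom ni\le(n+1)^j$.

BKM also show that $M(\sigma,\mathcal C)$ is the optimal number of counterexamples when each equivalence query is answered by the $\sigma$-first counterexample. Our results on $M_{\rm best}$ therefore apply to the choice of $\sigma$ in that model as well.

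## 3. Label Cover

### 3.1. Known Hardness Results

A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, a nonempty label set $\Sigma_t$ for each vertex $t$, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each adjacent pair $u\in U$, $v\in V$. Edges may be repeated, and no vertex is isolated.[1]

A labeling $A$ of the vertices *satisfies* an edge $(u,v)$ if $\pi_{uv}(A(u))=A(v)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. The *size* $N$ bounds the number of vertices, the number of edges and every $|\Sigma_t|$.

THEOREM 1 (Dinur & Steurer, 2014, building on Moshkovitz & Raz, 2010) *For every constant $c$, it is NP-hard to distinguish instances of value 1 from instances of value at most $(\log N)^{-c}$.*

THEOREM 2 (Arora & Safra, 1998, Arora et al., 1998, Raz, 1998) *There is a constant $Q\ge3$ with the following property. For every $h\ge1$, a formula of length $m$ can be transformed in time $m^{O(h)}$ into an instance whose labels are strings in $\mathbb Z_Q^h$. The value is 1 if the formula is satisfiable, and less than $36^{-h}$ otherwise.*

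### 3.2. Labels Presented in Sequence

An *option* is a pair $(u,a)$ with $u\in U$ and $a\in\Sigma_u$. It *shows* the label $\pi_{uv}(a)$ to every neighbor $v$ of $u$. An *edge option* is a pair $(e,a)$ with $e=(u,v)\in E$ and $a\in\Sigma_u$. It shows $a$ to $u$ and $\pi_{uv}(a)$ to $v$.

The next lemma adapts the usual decoding of short lists of labels (Lund & Yannakakis, 1994) to sequences.

LEMMA 1 *Let the instance have value at most $\delta$, and let $T$ be a positive integer.*

1. *Take a sequence of options in which every $u\in U$ occurs. Call an edge $(u,v)$ early if fewer than $T$ distinct labels are shown to $v$ before the first option of $u$. Then at most a $T\delta$ fraction of the edges are early.*
2. *Take a sequence of edge options in which every edge occurs. If $\delta<T^{-2}$, then some edge $e$ has an endpoint to which at least $T$ distinct labels are shown before the first option of $e$.*

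**Proof:** For each vertex, list the first $T$ distinct labels shown to it, or all of them if there are fewer.

For part 1, label each $u$ according to its first option, and give each $v$ a random label from its list. If $(u,v)$ is early, the first option of $u$ shows to $v$ a label on that list. The edge is then satisfied with probability at least $1/T$.

For part 2, suppose that no such edge exists. Then the first option of every edge shows a listed label to both endpoints. Independent random choices from the lists satisfy every edge with probability at least $T^{-2}$, a contradiction. ■

## 4. Efficient Learners versus the Best Sequence

### 4.1. A Simple Algorithm

We begin with the upper bound, which uses the greedy method of Ehrenfeucht and Haussler (1989) for trees of small rank. For $\mathcal V\subseteq\mathcal C$, let $\mathcal V_{x,b}=\{c\in\mathcal V:c(x)=b\}$. A *$j$-peeling step* removes from $\mathcal V$ a nonempty proper subset $\mathcal V_{x,b}$ with $M_{\rm sd}(S,\mathcal V_{x,b})\le j-1$.

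LEMMA 2 *Let $j\ge1$ and $\mathcal V\neq\emptyset$. A maximal sequence of $j$-peeling steps ends with a single concept if and only if $M_{\rm sd}(S,\mathcal V)\le j$. Such a sequence can be found in time $n^{O(j)}\,{\rm poly}(|\mathcal C|)$.*

**Proof:** Suppose that the steps $(x_1,b_1),(x_2,b_2),\dots$ leave one concept. Ask for $x_1,x_2,\dots$, predicting $1-b_i$ on $x_i$, and afterwards follow the surviving concept. After a first mistake, at most $j-1$ more are needed.

Conversely, suppose that $M_{\rm sd}(S,\mathcal V)\le j$. The same bound holds for every subclass. If a subclass has at least two concepts, the first branching node of its optimal tree has a child of rank at most $j-1$. So another step is possible.

There are at most $n$ steps, and each tests at most $2n$ pairs recursively. The recursion ends because $M_{\rm sd}=0$ exactly for classes with one concept. ■

THEOREM 3 *Fix $1\le r\le k$. There is a polynomial-time $r$-round learner that makes at most $r+(k-r)\log(n+1)$ mistakes whenever $M_{\rm sd}(S,\mathcal C)\le k$. A randomized version makes at most $r+1+\frac12(k-r)\log(n+1)$ mistakes in expectation.*

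**Proof:** At the start of round $i$, the class $\mathcal V$ of consistent concepts will satisfy $M_{\rm sd}(S,\mathcal V)\le k-i+1$. The learner computes a maximal sequence of $(k-i+1)$-peeling steps, puts its elements first, and predicts as in Lemma 2. A mistake lowers the bound to $k-i$. If $i<r$, the learner then starts a new round.

After $r$ mistakes, $|\mathcal V|\le(n+1)^{k-r}$. The learner keeps its current order and runs the Halving algorithm, which makes at most $\log|\mathcal V|$ further mistakes.

The randomized learner uses randomized halving instead (Cesa-Bianchi et al., 1997). If a fraction $p$ of the consistent concepts give label 1, it predicts 1 with a probability $q$ such that

$$1-q\le\tfrac12\log\tfrac1p\qquad\text{and}\qquad q\le\tfrac12\log\tfrac1{1-p}.$$

Such a $q$ exists because $p(1-p)\le1/4$. Summing over the trials bounds the expected number of further mistakes by $\frac12\log|\mathcal V|$. Rounding each $q$ to within $1/n$ adds at most one. ■

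### 4.2. A Matching Bound

THEOREM 4 *Fix $1\le r<k$ and $0<\varepsilon<1$. For a table $(S,\mathcal C)$, put*

$$L=(1-\varepsilon)\max\{\log|\mathcal C|,\ (k-r)\log n\}.$$

*It is NP-hard to distinguish the following two cases:*

1. $M_{\rm best}(S,\mathcal C)\le k$.
2. $M_r(S,\mathcal C)\ge L$ *and* $R_r(S,\mathcal C)\ge L/2$.

*This holds even for tables with $M_{r+1}(S,\mathcal C)\le k$ and with $n$ larger than any given constant.*

We first describe the class. Take a Label Cover instance of size $N$. Let $\ell$ be a positive integer and let $D=(k-r)\ell\le N$. A string $z\in\{0,1\}^D$ has coordinates $0,\dots,D-1$, which we divide into $k-r$ blocks of length $\ell$.

**Keys.** Choose a prime $p$ between $N$ and $2N$, and regard each $\Sigma_v$ as a subset of $\mathbb Z_p$. A *key* $\kappa$ consists of an edge $(u,v)$ and two numbers $\alpha,\alpha'\in\mathbb Z_p$. We call $u$ the *owner* of the key, and we put

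$$\rho_\kappa(b)=((\alpha b+\alpha')\bmod p)\bmod D.$$

If $u'\ne u$ is adjacent to $v$, the option $(u',a)$ *reads* coordinate $\rho_\kappa(\pi_{u'v}(a))$ under $\kappa$. Other options read nothing.

**Concepts.** A concept is a tuple $(\kappa_1,\dots,\kappa_r,z)$ of $r$ keys and a string $z\in\{0,1\}^D$.

**Elements.** For $0\le j\le r$, an element of *depth* $j$ consists of $j$ options $o_1,\dots,o_j$ and a *test*. All combinations belong to $S$.

- For $j<r$, a test is a triple $(\kappa,i,\beta)$. It asks whether $\kappa_{j+1}=\kappa$ and $z_i=\beta$.
- For $j=r$, a test is a pair $(g,y)$ with $y\in\{0,1\}^\ell$. It asks whether block $g$ of $z$ equals $y$.

**Labels.** Consider an element of depth $j$. If the vertex of $o_i$ is the owner of $\kappa_i$ for every $i\le j$, the label is the outcome of the test. Otherwise, take the first $i$ for which this fails. The label is the bit of $z$ that $o_i$ reads under $\kappa_i$, or 0 if it reads nothing.

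An element *passes gate* $j$ if its depth is at least $j$ and the vertices of $o_1,\dots,o_j$ are the owners of $\kappa_1,\dots,\kappa_j$. Every element passes gate 0. For $1\le j\le r$, the definition gives the following property.

$(*)$ Whether $x$ passes gate $j$ is determined by $x$ and $\kappa_1,\dots,\kappa_j$. If it does not pass, its label is 0, a bit of $z$, or a negated bit of $z$. Which of these it is, and which bit, is also determined by $x$ and $\kappa_1,\dots,\kappa_j$.

LEMMA 3 *Distinct tuples define distinct concepts, and $M_{r+1}(S,\mathcal C)\le k$. If the instance has value 1, then $M_{\rm best}(S,\mathcal C)\le k$.*

**Proof:** A learner that knows $\kappa_1,\dots,\kappa_j$ can fix one option for each of their owners. It starts round $j+1$ with elements of depth $j$ that carry these options, and predicts 0 on them. For $j<r$ it uses the tests $(\kappa,0,\beta)$ for all $\kappa$ and $\beta$. Exactly one is positive, and it reveals $\kappa_{j+1}$. For $j=r$ it uses all tests. Exactly $k-r$ are positive, and they reveal $z$. The tuple is thus identified with $k$ mistakes.

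Now let $A$ satisfy all edges. For a key $\kappa$ with edge $(u,v)$, put $i(\kappa)=\rho_\kappa(A(v))$. Under $\kappa$, an option $(u',A(u'))$ reads either coordinate $i(\kappa)$ or nothing. Call an element *selected* if all its options have this form and, when its depth is below $r$, its test has the form $(\kappa,i(\kappa),\beta)$. List the selected elements by increasing depth, and then list the others.

When depth $j$ begins, the learner will know $\kappa_1,\dots,\kappa_j$ and the bits $z_{i(\kappa_1)},\dots,z_{i(\kappa_j)}$. It therefore knows the label of every selected element of depth $j$ that does not pass gate $j$. On those that pass, it predicts 0. For $j<r$, exactly one of them is positive, and it reveals both $\kappa_{j+1}$ and $z_{i(\kappa_{j+1})}$. For $j=r$, exactly $k-r$ are positive, and they reveal $z$. After these $k$ mistakes the target is known. ■

LEMMA 4 *Let the instance have value at most $\delta$, and suppose that $\eta=D^3\delta+2/D$ is less than $1/r$. Then $M_r(S,\mathcal C)\ge D$. Moreover, every randomized $r$-round learner makes at least $(1-r\eta)D/2$ mistakes in expectation on a uniformly random target.*

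**Proof:** Fix a sequence of options in which every $u\in U$ occurs. Say that it *exposes* a key if the options before the owner's first option read all $D$ coordinates. We claim that a random key is exposed with probability at least $1-\eta$.

Apply Lemma 1(1) with $T=D^3$. The edge of the key is early with probability at most $D^3\delta$. If it is not early, then $T$ distinct labels are shown to $v$ before the owner appears. Their images under $\rho_\kappa$ are pairwise independent, and each equals a given coordinate with probability at least $1/(2D)$. By Chebyshev's inequality, that coordinate is missed with probability at most $2D/T$. Summing over the $D$ coordinates proves the claim.

Fix a deterministic $r$-round learner, and choose $\kappa_1,\dots,\kappa_r$ independently and uniformly. Let $t_j$ be the first trial whose element passes gate $j$, so $t_1\le\dots\le t_r$. By $(*)$, each label before trial $t_r$ depends on at most one bit of $z$. Call such a trial *fresh* if its label depends on a bit that has not been used before. We consider two ways of choosing $z$:

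- (a) In each fresh trial, set the new bit so that the learner errs. At trial $t_r$, set the unused bits arbitrarily.
- (b) Choose $z$ uniformly in advance.

We show that in both cases there are $D$ fresh trials with probability at least $1-r\eta$. In case (b), we condition on $z$ for this step.

Let $E_j$ be the event that round $j$ starts before any element that passes gate $j-1$ has been presented. The event $E_1$ always holds. By $(*)$, both $E_j$ and, when it holds, the ordering chosen for round $j$ are determined by $\kappa_1,\dots,\kappa_{j-1}$. In that ordering, take the elements of depth at least $j$ that pass gate $j-1$, and list their $j$th options. This list contains every option and does not depend on $\kappa_j$. Hence, with probability at least $1-r\eta$, the list exposes $\kappa_j$ for every $j$ such that $E_j$ holds.

Assume that this happens. Let $j$ be the least index such that trial $t_j$ falls within the first $j$ rounds. It exists because there are at most $r$ rounds. By minimality, $E_j$ holds and $t_j$ falls in round $j$ itself. So all elements that precede it in the ordering of that round are actually presented. Since $\kappa_j$ is exposed, they use all $D$ bits before trial $t_j\le t_r$.

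In case (a), it follows that some target causes $D$ mistakes. In case (b), the label in a fresh trial is a fair coin, given the keys and the past. The expected number of mistakes is therefore at least half the expected number of fresh trials. Averaging over the coins extends this bound to randomized learners. ■

**Proof of Theorem 4:** Use Theorem 1 with $c=5$. We may assume that $N$ is large. Let $\ell=C\lceil\log N\rceil$ for a constant $C$. There are at most $4N^3$ keys and $N^2$ options, so

$$\log|\mathcal C|\le D+O(\log N),\qquad \ell\le\log n\le\ell+O(\log N),$$

where the implied constants depend only on $k$. For $C$ large enough, $L\le(1-\varepsilon/2)D$. The table is computable in polynomial time, and $\eta=O(1/\log N)$. Lemmas 3 and 4 now give the theorem. ■

### 4.3. Consequences

The case $k=2$, $r=1$ is the gap between 2 and $(1-\varepsilon)\log|\mathcal C|$. The number 2 cannot be lowered, since Theorem 3 finds an order with one mistake whenever there is one.

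COROLLARY 1 *Fix $1\le r<k$ and $0<\varepsilon<1$. Unless P = NP, no deterministic polynomial-time $r$-round learner guarantees $(k-r-\varepsilon)\log n+O(1)$ mistakes on all tables with $M_{\rm best}\le k$. Unless NP $\subseteq$ BPP, no randomized one guarantees half that number in expectation.*

**Proof:** Run the learner against every row of the table, repeating the runs if it is randomized. This distinguishes the cases of Theorem 4, applied with $\varepsilon/(2k)$. ■

COROLLARY 2 *For every $0<\varepsilon<1$, it is NP-hard to approximate $M_{\rm best}(S,\mathcal C)$ within a factor of $(1-\varepsilon)\log n$, or to find an order that is within this factor of the best.*

**Proof:** Apply Theorem 4 with $\varepsilon/2$, $r=1$ and $k>2/\varepsilon$. The cost of any proposed order is computable in polynomial time. ■

The VC dimension, $M_{\text{on-line}}$, $M_{\rm worst}$ and $M_{\rm sd}$ share a useful feature. For each fixed $t$, the statement that the quantity is at least $t$ has short, efficiently checkable proofs. No quantity of this kind is likely to describe $M_{\rm best}$, even roughly.

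COROLLARY 3 *Let $\Delta(S,\mathcal C)$ be integer valued, and suppose that "$\Delta\ge t$" is in NP for every fixed $t$. If $f(M_{\rm best})\le\Delta\le F(M_{\rm best})$ on all tables, for nondecreasing functions $f,F$ with $f$ unbounded, then NP = coNP.*

**Proof:** Take $k=2$ and $r=1$. For large $n$, the second case of Theorem 4 is distinguished from the first by the condition $\Delta>F(2)$. ■

The construction also gives an unconditional result. It shows that Theorem 3 is tight, under its own promise $M_{\rm sd}\le k$, for learners of unlimited computational power. BKM proved the deterministic case $k=2$, $r=1$ up to a constant factor, and left randomized learners open.

COROLLARY 4 *Fix $1\le r<k$ and $0<\varepsilon<1$. For arbitrarily large $n$ there are classes with $M_{r+1}\le k$ for which both $M_r$ and $2R_r$ are at least $(1-\varepsilon)(k-r)\log n$.*

**Proof:** Apply the construction to a star whose $N-1$ leaves have one label each, with distinct projections to the center. Its value is $1/(N-1)$. ■

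## 5. Halfspaces

Let $\mathcal H_d$ consist of all functions that label $x\in\mathbb R^d$ by 1 exactly when $\langle w,x\rangle>0$, for some $w\ne0$. The input is now just a set $S\subseteq\mathbb Q^d$ of $n$ points. For fixed $d$ there are $n^{O(1)}$ labelings, so every order costs $O(\log n)$ mistakes.

THEOREM 5 *There are constants $d$ and $k_0$ for which the following hold.*

1. *For every constant $k_1>k_0$, it is NP-hard to distinguish $M_{\rm best}(S,\mathcal H_d)\le k_0$ from $M_{\rm best}(S,\mathcal H_d)\ge k_1$.*
2. *Let $0<\varepsilon<1$. Unless NP has deterministic quasi-polynomial algorithms, no polynomial-time algorithm distinguishes, for large $n$, $M_{\rm best}(S,\mathcal H_d)\le k_0$ from $M_{\rm best}(S,\mathcal H_d)\ge(\log n)^{1-\varepsilon}$.*

Two new difficulties arise. Halfspaces in fixed dimension cannot carry many independent bits, so we replace the bits by thresholds. Also, the good order must work for every halfspace, including those that play no role in the reduction.

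### 5.1. Thresholds in Several Orders

For $\theta\in\mathbb Z_Q$, order the alphabet as $\theta,\theta+1,\dots,\theta-1$, and order $\mathbb Z_Q^h$ lexicographically. Let $P_\theta(b)\in\{1,\dots,Q^h\}$ be the place of the string $b$ in this order. For a sequence $W$ of distinct strings, let $m_\theta(W)$ be the optimal mistake bound on $W$ for the class of initial segments of this order.

No long sequence is good for all these orders at once. The argument is in the spirit of the recursive classes of Ben-David and Eiron (1998).

LEMMA 5 *If $|W|\ge6^h$, then $m_\theta(W)\ge h/(Q\log Q)$ for some $\theta$.*

**Proof:** Put $\mu(W)=\sum_\theta m_\theta(W)$. It suffices to prove $|W|\le3^hQ^{\mu(W)}$, which we do by induction on $h$. The cases $h=0$ and $W$ empty are clear.

Let $W_q$ be the subsequence of strings that begin with $q$, with this symbol removed. Consider the thresholds that cut within, or at the ends of, the interval of strings beginning with $q$. They agree on all other strings, so $m_\theta(W_q)\le m_\theta(W)$.

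Let $q_0$ be the first symbol of the first string in $W$. Suppose that two other symbols $q,q'$ satisfy $\mu(W_q)=\mu(W_{q'})=\mu(W)$. Then $m_\theta(W_q)=m_\theta(W_{q'})=m_\theta(W)$ for all $\theta$. One of the choices $\theta=q$, $\theta=q'$ places $q_0$ between $q$ and $q'$. For this $\theta$, an adversary can force a mistake on the first string and still keep all thresholds of one of the two intervals. This gives $m_\theta(W)\ge1+m_\theta(W)$, which is impossible.

So at most two symbols $q$ have $\mu(W_q)=\mu(W)$. Therefore

$$|W|\le2\cdot3^{h-1}Q^{\mu(W)}+Q\cdot3^{h-1}Q^{\mu(W)-1}=3^hQ^{\mu(W)}.\qquad■$$

### 5.2. The Base Elements

Take an instance from Theorem 2, with size $N\ge Y=Q^h$, and put $d=30Q+3$. Below, "polynomial" means $N^{O(1)}$. All vectors that we construct have polynomially bounded numerators over a common polynomially bounded denominator. Small parameters are reciprocals of polynomially bounded integers. Norms and distances use the maximum norm.

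LEMMA 6 *Given polynomially many such vectors, one can move each by less than a prescribed inverse polynomial so that the following holds for some inverse polynomial $\gamma$. If $\|w\|\ge1$ and a learner knows $w$ to within $\gamma$, then it makes fewer than $d$ mistakes on the moved vectors, in any order.*

**Proof:** Add $\delta(1,i,\dots,i^{d-1})$ to the $i$th vector. The determinant of any $d$ of the new vectors is a polynomial in $\delta$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have polynomial numerators and denominators, so its nonzero roots are at least inverse polynomial in absolute value. Choose a smaller $\delta>0$.

By Cramer's rule, the inverses of these matrices have polynomially bounded entries. Hence $|\langle w,x\rangle|$ is at least a fixed inverse polynomial for all but $d-1$ of the vectors $x$. A close enough approximation to $w$ predicts these correctly. ■

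Number the vertices by distinct integers in $[1,N]$, and do the same for the edges. A *base element* is a triple $x=(e,a,y)$, where $(e,a)$ is an edge option and $y\in\{1,\dots,Y\}$. Number the $n_0$ base elements so that $y$ is nondecreasing. If $x$ has number $i$, put $s(x)=i/(4n_0)$.

A *key* is now a triple $\kappa=(e',t,\theta)$, where $t$ is an endpoint of the edge $e'$ and $\theta\in\mathbb Z_Q$. We identify the keys with consecutive positive integers. Under $\kappa$, the base element $x=(e,a,y)$ with $e=(u,v)$ has the *position*

- $p_0=y+s(x)$, if $e=e'$;
- $p_1=P_\theta(a)+s(x)$, if $e\ne e'$ and $t=u$;
- $p_2=P_\theta(\pi_{uv}(a))+s(x)$, if $e\ne e'$ and $t=v$.

In the remaining case it has no position. Under each key, the positions of distinct elements are at least $2g$ apart, where $g=1/(8n_0)$.

For real $z$, define $\psi(\kappa,z)\in\mathbb R^d$ as follows. Its first three coordinates are $1$, $10\kappa$ and $z$. The others are the products $[\theta=\theta']\,(e')^i\,t^j\,z^l$, for $\theta'\in\mathbb Z_Q$, $0\le i\le2$, $0\le j\le4$ and $0\le l\le1$. The set

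$$I_\kappa=\{\psi(\kappa,z):0\le z\le Y+1\}$$

is a segment. Let $R$ be a polynomial integer bound on the norms of all points of these segments.

LEMMA 7 *The base elements can be represented by vectors so that, for some inverse polynomial $\gamma$, the conclusion of Lemma 6 and the following both hold.*

*Let $\|w\|\le4R$, and let $w$ be within $\gamma$ of $\psi(\kappa,z)$, where $|z|\le4R$. Then $w$ gives label 1 to the elements without a position under $\kappa$. It labels the others by a threshold on their positions, with 1 below the threshold, however a zero inner product is labeled. If $z$ is a half-integer, the threshold is $z$.*

**Proof:** Put $\Lambda=100RN^2n_0$ and

$$F=(z-p_0)+\Lambda(e-e')^2\Big[(t-v)^2(z-p_1)+(t-u)^2(z-p_2)+\Lambda(t-u)^2(t-v)^2\Big].$$

Expanding $F$ expresses it as the inner product of $\psi(\kappa,z)$ with a vector that depends only on $x$.

Each $|z-p_i|$ is at most $5R$. If $x$ has no position, the last term in the bracket dominates, and $F\ge1$. If $e=e'$, then $F=z-p_0$. If the position is $p_1$ or $p_2$, the bracket is a positive integer times $z-p_1$ or $z-p_2$, respectively. Since $\Lambda g\ge5R+1$, an element with a position $p$ such that $|z-p|\ge g$ has $|F|\ge g$, and $F$ has the sign of $z-p$. At most one position satisfies $|z-p|<g$, and none does if $z$ is a half-integer.

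Now apply Lemma 6, taking the movement and $\gamma$ so small that $\langle w,x\rangle$ differs from $F$ by less than $g$. ■

### 5.3. Controlling the Other Halfspaces

We add elements that locate every weight vector away from the lines of the segments, but say nothing about the place of a target within a segment.

LEMMA 8 *For every inverse polynomial $\gamma$, one can construct in polynomial time a sequence $H$ of vectors, each of which has a constant label on each segment $I_\kappa$. For every target $w\neq0$, a learner makes $O(d^2)$ mistakes on $H$ and then knows one of the following:*

- *(A) a vector within $\gamma$ of a positive multiple of $w$ that has norm at least 1;*
- *(B) the sign of $w_1\neq0$, and a key $\kappa$ such that $w'=w/w_1$ has norm at most $4R$ and is within $\gamma$ of $\psi(\kappa,w'_3)$.*

**Proof:** We identify a vector $x$ with the linear form $w\mapsto\langle w,x\rangle$. A *sweep* of a form $f$ against a form $f_0$ is a sequence of forms $f-\lambda f_0$ with increasing $\lambda$. Its labels change at most once, so it costs at most two mistakes. If they do change, the learner finds the sign of $f_0(w)$ and two consecutive values of $\lambda$ that enclose $f(w)/f_0(w)$.

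Let $\Omega=\{w:w_1=1,\ \|w\|\le4R\}$. This set contains all the segments. We use inverse polynomials $\eta$, $\xi$, $\xi_0$, chosen small enough in that order, with $\xi\le R\eta\le1/8$ and $\xi_0\le1/(16R)$. The sequence $H$ has three parts.

*Part 1.* For all $i,j$, sweep both $w_1$ and $w_1+w_i/(8R)$ against $w_j$, using the multiples of $\xi_0$ in $[-1/(2R),1/(2R)]$. All these forms are positive on every segment.

*Part 2.* Sweep $w_2$ against $w_1$, using $\lambda=10\kappa+5$ for all integers $|\kappa|\le R$. These forms are constant on every segment.

*Part 3.* For a key $\kappa$, write $\psi(\kappa,z)=p_\kappa+zq_\kappa$. For every other integer $|\kappa|\le R$, put $p_\kappa=(1,10\kappa,0,\dots,0)$ and $q_\kappa=(0,0,1,0,\dots,0)$. For each of these $\kappa$, define

$$\tau(w)=w-w_1p_\kappa-w_3q_\kappa .$$

Then $\tau_1=0$ and $\tau_2=w_2-10\kappa w_1$. Let $B$ be a polynomial integer bound on $\|\tau\|$ over $\Omega$ and all $\kappa$. For $1\le i\le d$, put

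$$f_i=\tau_2+\tau_i/B,\qquad f_i'=f_i+\eta w_3 .$$

Sweep each $f_i$ and each $f_i'$ against $w_1$, using the odd multiples of $\xi$ in $[-8,8]$. If $\kappa$ is a key, omit the values $|\lambda|\le2R\eta$ from the sweeps of the $f'_i$. Finally, apply Lemma 6 to all of Part 3, changing the values on $\Omega$ by less than $\xi$. The values along each sweep still decrease strictly for $w\in\Omega$.

On $I_\kappa$ we have $f_i=0$ and $0\le f_i'\le R\eta$, so each label is decided by the sign of $\lambda$. On any other segment $|\tau_2|\ge10$, and each label is decided by the sign of $\tau_2$. Thus all labels in $H$ are constant on each segment.

We now describe the learner. Parts 1 and 2 cost $O(d^2)$ mistakes.

*Case 1: some $w^*$ consistent with Part 1 has $\|w^*\|>4R|w_1^*|$.* Choose $j$ with $|w_j^*|=\|w^*\|$. In every sweep against $w_j$ in Part 1, the ratio for $w^*$ has absolute value at most $3/(8R)$, so the labels change. Hence $w_j$ has the sign of $w_j^*$, and $w/|w_j|$ is within $16R\xi_0$ of $w^*/|w_j^*|$. For small enough $\xi_0$ this gives (A), and Part 3 costs fewer than $d$ mistakes by Lemma 6.

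*Case 2: there is no such $w^*$.* Then $w/w_1\in\Omega$, and Part 1 has revealed the sign of $w_1$. Complementing the labels if necessary, we may assume that $w\in\Omega$. What follows does not depend on how zeros are labeled.

Part 2 gives an integer $\kappa$ with $|w_2-10\kappa|\le5$. All labels in Part 3 are then known, except those in the $6d$ sweeps for $\kappa-1$, $\kappa$ and $\kappa+1$. These cost at most $12d$ mistakes.

The forms of $\kappa$ satisfy $|f_i(w)|,|f'_i(w)|\le6.5$, so the labels change in all their sweeps. Each $f_i(w)$ is located in an interval of length $4\xi$. Hence each $\tau_i=B(f_i-f_1)$ is known to within $8B\xi$.

If some $f_i'(w)$ is also located in an interval of length $4\xi$, then $w_3$ is known to within $8\xi/\eta$. Since $w=p_\kappa+w_3q_\kappa+\tau(w)$, this gives (A) for small enough $\xi$.

Otherwise $\kappa$ is a key, and every sweep of an $f_i'$ changes its label across the omitted values. Then $|f_i'(w)|\le2R\eta+3\xi\le5R\eta$ for all $i$. It follows that $|f_i(w)|\le9R\eta$ and $\|\tau(w)\|\le18BR\eta$. For small enough $\eta$ this gives (B). ■

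### 5.4. Proof of Theorem 5

Let $S$ consist of the base elements and the vectors of $H$, with $\gamma$ taken from Lemma 7. Repeated vectors are kept only at their first occurrence.

Suppose that a labeling $A$ satisfies all edges. Call a base element $(e,a,y)$ with $e=(u,v)$ *selected* if $a=A(u)$. Present $H$ first, then the selected base elements in order of their numbers, and then the other base elements in order of their numbers. In case (A) of Lemma 8, the base elements cost fewer than $d$ mistakes.

In case (B), the learner knows a key $\kappa=(e',t,\theta)$. By Lemma 7 it faces a threshold on the positions, after complementing the labels if $w_1<0$. A subsequence with increasing positions costs at most one mistake. The selected elements that have a position form two such subsequences. One consists of those with $e=e'$. The other consists of the rest, whose positions all have integer part $P_\theta(A(t))$.

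The first subsequence has one position for each integer part $1,\dots,Y$. So afterwards only elements with two consecutive integer parts remain in doubt, and they form two more increasing subsequences. The base elements thus cost at most four mistakes. In both cases the total is at most a constant $k_0=O(d^2)$, which does not depend on $h$.

Suppose next that the value is less than $36^{-h}$, and let $\sigma$ be any ordering of $S$. Apply Lemma 1(2), with $T=6^h$, to the edge options of the base elements. We get an edge $e'$ and an endpoint $t$ such that at least $6^h$ distinct labels are shown to $t$ before the first base element of $e'$. Let $W$ list these labels in order of first appearance, and let $\theta$ be given by Lemma 5.

Consider the targets $\psi(\kappa,z)$ with $\kappa=(e',t,\theta)$ and $z=\frac12,\frac32,\dots,Y+\frac12$. They agree on $H$ and on the base elements without a position. Before the first base element of $e'$, an element that shows $b$ to $t$ is positive exactly when $P_\theta(b)<z$. Hence

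$$M(\sigma,\mathcal H_d)\ge m_\theta(W)\ge h/(Q\log Q).$$

The construction takes time $m^{O(h)}$ for a formula of length $m$. A large constant $h$ gives part 1. For part 2, take $h=\lceil(\log m)^{1/\varepsilon}\rceil$. The time is quasi-polynomial and $\log n=O(h^{1+\varepsilon})$, so the lower bound exceeds $(\log n)^{1-\varepsilon}$ for large $m$. ■

## 6. Discussion

BKM showed that adaptive ordering helps when no good fixed order exists. Theorems 3 and 4 show that, unless P = NP, it also helps when a good fixed order does exist. For constant $k$, an efficient learner with $k$ rounds matches any fixed order that allows $k$ mistakes. In the worst case, each round that is taken away costs it another $\log n$ mistakes.

Two questions remain. For halfspaces our dimension is a large constant, and we do not know whether a gap of $\Omega(\log n)$ is NP-hard. Also, we follow BKM in fixing the set $S$, whereas Devulapalli and Hanneke (2024) take the worst case over all subsets. Our results do not decide whether a good order can be found efficiently under the stronger promise that every subset of $S$ has one.

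## Notes

1. Some formulations allow partial maps, or parallel edges with different maps. Delete from $\Sigma_u$ every label on which a map is undefined or two parallel maps disagree. This preserves value 1 and cannot raise the value. If a label set becomes empty, the value is not 1, and a fixed instance of small value can be substituted.
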